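# Private Triangle Counting, One Noisy Entry at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Zhou, Luo, Li and Hu found the exact mean squared error (MSE) of the one-round triangle estimator under edge local differential privacy. Their proof expands the cube of a noisy adjacency matrix and shows that the resulting noise monomials are uncorrelated. We give a proof with no expansion and no auxiliary lemma. It switches the noise on one entry at a time, and its longest computation is the variance of a product of two independent variables. Changing one entry at a time also proves their two-round relative-error bound without any exact MSE formula. For that bound we make two implicit conventions explicit and account for graph projection and clipping.

## 1 Introduction

Triangle counts measure how clustered a network is. Under *edge local differential privacy* (edge-LDP), they must be estimated from adjacency lists that users randomize themselves. The standard one-round method, called TriOR in [8], debiases each reported bit and counts triangles in the resulting matrix.

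The main theorem of Guo et al. [8, Theorem 2] states that this estimator is unbiased, with

$$\mathrm{MSE}=\sigma^2\sum_{i<j}b_{ij}^2+\sigma^4(n-2)m+\sigma^6\binom n3. \tag{1}$$

Here the graph has $n$ nodes and $m$ edges, $b_{ij}$ counts the common neighbors of $i$ and $j$, and $\sigma^2$ is the variance of one entry.

The triple products in the estimator are dependent. The analyses we know handle this by examining *pairs* of terms and deciding which pairs are correlated (Table 1). We instead follow the variance as true entries are replaced by noisy ones. Each step involves only a common-neighbor count, whose summands are independent.

**Table 1: Variance analyses of the one-round estimator.**

| Analysis | Result | Ingredients |
|---|---|---|
| Eden et al. [6] | Order of magnitude | Variances of triple products; covariances of overlapping triples |
| Guo et al. [8] | Exact | Eight-term matrix expansion; unbiasedness theorem; orthogonality lemma; three variance computations |
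| Chen and Peng [3] | Order of magnitude, any pattern | Expansion into noise monomials; orthogonality; counting contributing pairs |
| **This paper** | Exact | One update rule for mean and variance; one three-term sum |

**Our Contributions.** The algorithms and headline statements come from [8]. Our contribution is in the proofs.

- **Exact MSE.** We prove (1), together with unbiasedness, for every graph and every noise distribution of variance $\sigma^2$ (Theorem 1). The whole proof is Appendix A.1, and it also covers real edge weights.
- **Two-round formulas.** The same argument gives the exact two-round errors, and corrects the quadrangle formula of [8] (Proposition 1).
- **Relative error.** We obtain the bound of [8, Theorem 9] from one estimate on the effect of a single entry (Theorem 2). The estimate applies directly to the clipped statistics.

## 2 Related Work

**One-Round Algorithms.** Imola et al. [9] introduced triangle counting from randomized response, and Eden et al. [6] gave the entrywise debiased form used here. The closest work is [8], where (1) appears. Its proof amounts to Parseval's identity for a multilinear polynomial. A reader who takes that identity as given can compress their argument to about the length of ours. What our route removes is the orthogonal expansion itself.

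**Two-Round Algorithms.** Two-round protocols were developed in [9, 10] and then in [8]. Chen and Peng [3] recently used a second round to cancel the part of the error that is linear in the noise. Their correction uses the partial derivatives of the counting polynomial, as our proof does, but they analyze it by monomial expansion.

**Proof Techniques.** Replacing variables one at a time is classical. It underlies Lindeberg's method, the edge-exposure martingale [1, Chapter 7] and the Efron–Stein inequality [2]. We claim only its application to these results. Our proof of the composition rule in Section 5.1 uses the truncation from standard composition proofs [4; 5, Appendix B]. A variant appears in [8], and we claim no new idea there.

## 3 Preliminaries

### 3.1 Notations

Let $G$ be a simple undirected graph on $[n]$ with $m$ edges and adjacency matrix $A=(a_{ij})$. Write $A^2=(b_{ij})$ and $A^3=(c_{ij})$. Node $u$ has neighborhood $N_u$ and degree $d_u$, and $d_{\rm avg}=2m/n$. Let $f^\triangle$ be the number of triangles and $\Lambda=\sum_u\binom{d_u}2$ the number of 2-stars. The clustering coefficient is $C_g=3f^\triangle/\Lambda$.

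For a symmetric matrix $Y$ with zero diagonal, put

$$T(Y)=\tfrac16\operatorname{tr}(Y^3)=\sum_{i<j<k}y_{ij}y_{jk}y_{ik}.$$

Thus $T(A)=f^\triangle$. We write $\mathbb V$ for variance.

### 3.2 Differential Privacy on Graphs

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in F]\le e^\epsilon\Pr[\mathcal M(D')\in F]+\delta$ for all events $F$ and neighboring inputs $D,D'$. In edge-LDP the input is one user's adjacency list, and neighboring lists differ in one bit.

### 3.3 Utility Metrics

For an estimator $\hat f$ of $f$, let $\mathrm{MSE}=\mathbb E(\hat f-f)^2$. When $f>0$, its relative error is $\mathrm{RE}=\mathbb E|\hat f-f|/f$.

## 4 Subgraph Counting Algorithms

### 4.1 Noisy Adjacency Matrix

**Definition 1.** A *noisy adjacency matrix* (NAM) for $A$ is a symmetric random matrix $\hat A$ with zero diagonal whose entries $\hat a_{ij}$, $i<j$, are mutually independent, with mean $a_{ij}$ and variance $\sigma^2$. We write $\hat A^2=(\hat b_{ij})$.

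**Generating a NAM.** In [8], each pair is reported by its higher-indexed endpoint, using one of two $\epsilon$-edge LDP randomizers.

- Randomized response (RR) flips the bit with probability $1/(e^\epsilon+1)$ and maps the result $x$ to $((e^\epsilon+1)x-1)/(e^\epsilon-1)$. This gives $\sigma^2=e^\epsilon/(e^\epsilon-1)^2$.
- The Laplace mechanism adds $\mathrm{Lap}(1/\epsilon)$. This gives $\sigma^2=2/\epsilon^2$.

### 4.2 The One-Round Triangle Algorithm

TriOR outputs $T(\hat A)$.

**Theorem 1 (Main theorem; [8, Theorem 2]).** *For every graph $G$ and every NAM $\hat A$, the estimator $T(\hat A)$ has mean $f^\triangle$, and its MSE is given by (1).*

**Key Idea.** As a function of one entry $y_{ij}$, the count $T(Y)$ is affine with slope $\sum_k y_{ik}y_{kj}$. Adding fresh centered noise to that entry preserves the mean and raises the variance by $\sigma^2$ times the expected squared slope. Adding up these increases gives (1).

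### 4.3 The Two-Round Algorithms

Before second-round noise is added, the two-round estimators of [8] are as follows. Sums over $i\ne j$ run over ordered pairs.

$$\begin{aligned}
\text{TriTR}&=\tfrac16\sum_u\sum_{i\ne j\in N_u}\hat a_{ij},\\
\text{TriMTR}&=\tfrac16\sum_u\sum_{i\in N_u}\hat b_{iu},\\
\text{QuaTR}&=\tfrac18\sum_u\sum_{i\ne j\in N_u}(\hat b_{ij}-1).
\end{aligned}$$

**Proposition 1.** *TriTR and TriMTR are unbiased for triangles, and QuaTR is unbiased for 4-cycles. Moreover,*

$$\begin{aligned}
\mathrm{MSE}(\text{TriTR})&=\tfrac19\sigma^2\sum_{i<j}b_{ij}^2,\\
\mathrm{MSE}(\text{TriMTR})&=\tfrac49\sigma^2\sum_{i<j}b_{ij}^2+\tfrac19\sigma^4(n-2)m,\\
\mathrm{MSE}(\text{QuaTR})&=\tfrac14\sigma^2\sum_{i<j}\Big(c_{ij}-\tfrac{d_i+d_j}2a_{ij}\Big)^2+\tfrac1{16}\sigma^4(n-2)\sum_{i<j}b_{ij}^2.
\end{aligned}$$

The first two formulas are [8, Theorems 3 and 4]. The third differs from [8, Theorem 5], which has $c_{ij}^2$ in the first sum. The degree correction is needed: on a single edge QuaTR is identically zero, although $c_{12}=1$.

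## 5 Differential Privacy on Randomized Data

This section treats the other two theoretical results announced in the abstract of [8]. Theorem 1 does not depend on it. We do not revisit the privacy proofs for the individual two-round algorithms.

### 5.1 Definition and Composition

Let $K_D(\eta,\cdot)$ be the law of a second-round output, given input $D$ and first-round output $\eta$. For a joint event $F$, let $F_\eta$ be its section at $\eta$. The second round is $(\epsilon,\delta)$-*DP on randomized data* (DPRD) with respect to a law $P$ if, for all $F$ and all neighboring $D,D'$,

$$\mathbb E_{\eta\sim P}K_D(\eta,F_\eta)\le e^\epsilon\,\mathbb E_{\eta\sim P}K_{D'}(\eta,F_\eta)+\delta.$$

**Proposition 2 ([8, Theorem 6]).** *Suppose the first round is $(\epsilon_1,\delta_1)$-DP with output laws $P_D$, and the second is $(\epsilon_2,\delta_2)$-DPRD with respect to every $P_D$. Then releasing both outputs is $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-DP.*

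### 5.2 Graph Projection and Clipping

The full algorithms use constants $\epsilon_0,\epsilon_1,\epsilon_2>0$, $\alpha\ge0$ and $\beta\in(0,\frac12]$, on which our $O(\cdot)$ bounds may depend. For the variant TriTR\*, we take $\alpha\ge1$ so that its threshold is defined. We allow any $\delta\in(0,1)$ with $\ln(1/\delta)=O(\sqrt n)$, which includes the choice $\delta=1/(100n)$ in [8].

1. User $u$ draws $\zeta_u\sim\mathrm{Lap}(1/\epsilon_0)$ and sets $\tilde d_u=\lfloor\alpha+\max\{d_u+\zeta_u,0\}\rfloor$. The user drops $\ell_u=(d_u-\tilde d_u)_+$ random neighbors, leaving $N'_u$.
2. A NAM is generated from the lists $N'_u$ with budget $\epsilon_1$.
3. User $u$ reports $t_u+\nu_u$, where $\nu_u\sim\mathrm{Lap}(\lambda_u)$. The estimate is $\hat f=\frac16\sum_u(t_u+\nu_u)$.

Let $\operatorname{clip}(x,\kappa)$ be the point of $[-\kappa,\kappa]$ nearest to $x$.

| Algorithm | $t_u$ | $\lambda_u$ |
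|---|---|---|
| TriTR | $\sum_{i\ne j\in N'_u}\operatorname{clip}(\hat a_{ij},\kappa)$ | $2\kappa\tilde d_u/\epsilon_2$ |
| TriMTR | $\sum_{i\in N'_u}\operatorname{clip}(\hat b_{iu},\kappa_u)$ | $\kappa_u/\epsilon_2$ |
| TriTR\* | $\sum_{i\ne j\in N'_u}\hat a_{ij}$ | $2\kappa_u^*/\epsilon_2$ |

For RR, set $\kappa=e^{\epsilon_1}/(e^{\epsilon_1}-1)$ and $v=\kappa/3$. For Laplace noise, set $\kappa=1+\epsilon_1^{-1}\ln\frac1{2\beta}$ and $v=1/\epsilon_1$. With $z=\Phi^{-1}(1-\beta)$ and $L_u=\ln(2\tilde d_u/\delta)$, the other thresholds are

$$\begin{aligned}
\kappa_u&=\tilde d_u+z\sqrt{(n-2)\sigma^4+(\tilde d_u+\tilde d_{\max})\sigma^2},\\
\kappa_u^*&=\tilde d_u+vL_u+\sqrt{v^2L_u^2+2\tilde d_u\sigma^2L_u}.
\end{aligned}$$

### 5.3 Utility Discussion

Let $\pi$ denote the outcome of Step 1. Let $Z=\sum_ut_u$, and let $Z^\circ$ be the same sum without clipping. The *relative clipping bias* is

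$$\rho=\frac{\mathbb E\,\big|\mathbb E[Z-Z^\circ\mid\pi]\big|}{6f^\triangle}.$$

**Theorem 2.** *Suppose $C_g>0$ and $\Lambda\ge cm$ for a constant $c>0$. Then TriTR, TriMTR and TriTR\* satisfy*

$$\mathrm{RE}\le O\!\left(\frac1{C_g\,d_{\rm avg}}\right)+\rho.$$

This is [8, Theorem 9] with two conventions of its proof made explicit. That proof neglects bias. It also uses $\Lambda=\Theta(\sum_ud_u^2)$, which is equivalent to our hypothesis and holds whenever $d_{\rm avg}\ge1+c$. We can also bound the neglected term.

**Proposition 3.** *For TriTR with RR and for TriTR\*, $\rho=0$. In the remaining cases of Theorem 2, $\rho\le2\beta+O(1/(C_gd_{\rm avg}))$.*

**Discussion.** Neither qualification in Theorem 2 can simply be deleted.

- For a triangle plus a disjoint matching covering the other nodes, $f^\triangle=C_g=1$ and $d_{\rm avg}\ge1$. With $\alpha\ge1$, the symmetric noise $\sum_u\nu_u$ alone forces $\mathrm{RE}=\Omega(\sqrt n)$.
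- For TriTR with Laplace noise, clipping shrinks the mean of each retained edge by a fixed fraction, by (4) below. On $K_n$ the RE is therefore bounded away from zero, whereas $1/(C_gd_{\rm avg})=1/(n-1)$.

## 6 Conclusion

The exact error of one-round private triangle counting follows from one fact: the count is affine in each entry, with a slope that is a sum of independent terms. The same fact gives the exact two-round errors. A crude bound on the effect of one entry suffices for relative error, even after clipping.

## Appendix A: Proofs of Statements

### A.1 Proof of Theorem 1

Start from $Y=A$ and replace its entries by those of $\hat A$, one unordered pair at a time, in any fixed order. The step at $\{i,j\}$ adds $(\hat a_{ij}-a_{ij})H$ to $T(Y)$, where

$$H=\sum_{k\ne i,j}y_{ik}y_{kj}.$$

The factor $\hat a_{ij}-a_{ij}$ is centered and independent of the current $Y$. So the step preserves the mean of $T(Y)$, which proves unbiasedness, and raises its variance by $\sigma^2\,\mathbb EH^2$. No entry occurs twice in $H$, so its mean is $b_{ij}$ and its summands are independent. The increase is therefore

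$$\sigma^2b_{ij}^2+\sigma^2\sum_{k\ne i,j}\mathbb V(y_{ik}y_{kj}). \tag{2}$$

Sum (2) over all steps, and group the terms $\mathbb V(y_{ik}y_{kj})$ by the triple $\{i,j,k\}$. A triple whose pairs are replaced in the order $p,q,r$ collects

$$\begin{aligned}
\mathbb V(a_qa_r)+\mathbb V(\hat a_pa_r)+\mathbb V(\hat a_p\hat a_q)
&=0+\sigma^2a_r^2+\big[(a_p^2+\sigma^2)(a_q^2+\sigma^2)-a_p^2a_q^2\big]\\
&=\sigma^2(a_p^2+a_q^2+a_r^2)+\sigma^4.
\end{aligned}$$

Each edge lies in $n-2$ triples, and there are $\binom n3$ triples. This gives (1). ∎

For real edge weights, the same proof gives (1) with $\sum_{i<j}a_{ij}^2$ in place of $m$.

### A.2 Proof of Proposition 1

TriTR equals $\frac13\sum_{i<j}b_{ij}\hat a_{ij}$, a sum of independent terms with the stated mean and variance.

For the other two, let $W$ be a fixed symmetric matrix with zero diagonal, and run the argument of A.1 on $g(Y)=\sum_{i<j}w_{ij}(Y^2)_{ij}$. The slope at $\{i,j\}$ is $\sum_{k\ne i,j}(w_{ik}y_{kj}+y_{ik}w_{kj})$. Its summands are independent, and its mean is $(WA+AW)_{ij}$. A triple now collects $0+\sigma^2w_r^2+\sigma^2(w_p^2+w_q^2)$. Hence $\mathbb Eg(\hat A)=g(A)$ and

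$$\mathbb V(g(\hat A))=\sigma^2\sum_{i<j}\big((WA+AW)_{ij}\big)^2+\sigma^4(n-2)\sum_{i<j}w_{ij}^2.$$

TriMTR is the case $W=A/3$, for which $g(A)=f^\triangle$.

Up to an additive constant, QuaTR is the case $W=\frac14(A^2-\operatorname{diag}(d_1,\dots,d_n))$. Here $(WA+AW)_{ij}=\frac14(2c_{ij}-(d_i+d_j)a_{ij})$. The mean of QuaTR is $\frac12\sum_{i<j}\binom{b_{ij}}2$, which counts 4-cycles because each has two diagonals. ∎

### A.3 Proof of Proposition 2

Fix neighboring $D,D'$ and an event $F$. Put $h(\eta)=\min\{1,e^{\epsilon_2}K_{D'}(\eta,F_\eta)\}$. Then

$$\begin{aligned}
\mathbb E_{P_D}K_D(\eta,F_\eta)&\le\mathbb E_{P_D}h+\delta_2\\
&\le e^{\epsilon_1}\mathbb E_{P_{D'}}h+\delta_1+\delta_2\\
&\le e^{\epsilon_1+\epsilon_2}\,\mathbb E_{P_{D'}}K_{D'}(\eta,F_\eta)+\delta_1+\delta_2.
\end{aligned}$$

The first line applies DPRD to the part of $F$ where $h<1$, and uses $K_D\le1$ elsewhere. The second integrates the DP inequality for $\{h>t\}$ over $t\in[0,1]$. The third follows from the definition of $h$. ∎

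### A.4 Proof of Theorem 2

We use the Efron–Stein inequality [2, Theorem 3.1]. If $Z$ is a square-integrable function of independent variables, and each $Z_e$ is a square-integrable function of all but the $e$-th, then $\mathbb V(Z)\le\sum_e\mathbb E(Z-Z_e)^2$.

Put $S=\sum_ud_u^2$ and $U=S/d_{\rm avg}$. Since $S\ge nd_{\rm avg}^2$ and $S\ge2m$,

$$2m\le\sqrt{nS}\le U,\qquad n\le U. \tag{3}$$

Also $S=2\Lambda+2m=\Theta(\Lambda)$, so $U/f^\triangle=O(1/(C_gd_{\rm avg}))$. Write

$$6(\hat f-f^\triangle)=\big(Z-\mathbb E[Z\mid\pi]\big)+\sum_u\nu_u+\big(\mathbb E[Z^\circ\mid\pi]-6f^\triangle\big)+\mathbb E[Z-Z^\circ\mid\pi].$$

The last term accounts for $\rho$. It suffices to show that each of the other three has expected absolute value $O(U)$.

**First-round noise.** Condition on $\pi$, which fixes all thresholds. Let $Z_{ij}$ be $Z$ with $\hat a_{ij}=\hat a_{ji}$ set to zero. Clipping is 1-Lipschitz, so for TriTR and TriTR\*,

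$$|Z-Z_{ij}|\le2b_{ij}|\hat a_{ij}|\le(d_i+d_j)|\hat a_{ij}|.$$

For TriMTR,

$$|Z-Z_{ij}|\le2\sum_{k\in N_i\setminus\{j\}}|\hat a_{ij}\hat a_{jk}|+2\sum_{k\in N_j\setminus\{i\}}|\hat a_{ij}\hat a_{ik}|.$$

Distinct entries are independent, with second moments at most $1+\sigma^2$. In all three cases the triangle inequality thus gives $\|Z-Z_{ij}\|_2=O(d_i+d_j)$. By Efron–Stein and (3),

$$\mathbb V(Z\mid\pi)=O\Big(\sum_{i<j}(d_i+d_j)^2\Big)=O(nS)=O(U^2).$$

**Second-round noise.** Every scale in Section 5.2 satisfies $\lambda_u^2=O(n+\sum_i\tilde d_i^2)$, and $\tilde d_i\le\alpha+d_i+|\zeta_i|$. Given $\pi$, the $\nu_u$ are independent and centered. Hence

$$\mathbb E\Big(\sum_u\nu_u\Big)^2=2\sum_u\mathbb E\lambda_u^2=O(n^2+nS)=O(U^2).$$

**Projection.** The quantity $\mathbb E[Z^\circ\mid\pi]$ counts a subset of the ordered triangles of $G$. This subset includes all six orderings of any triangle none of whose edges was dropped by either endpoint. User $u$ drops $\ell_u\le|\zeta_u|+1$ edges, each lying in at most $d_u$ triangles. Therefore

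$$0\le6f^\triangle-\mathbb E[Z^\circ\mid\pi]\le6\sum_u\ell_ud_u,$$

and the right side has expectation $O(m)=O(U)$. ∎

### A.5 Proof of Proposition 3

TriTR\* does not clip, and RR entries already lie in $[-\kappa,\kappa]$. This proves the first claim.

For the rest, we repeat a calculation from [8, Proposition 6]. If $\xi$ is symmetric and integrable and $\mu,\theta\ge0$, then

$$\mu-\mathbb E\operatorname{clip}(\mu+\xi,\theta)
=\mathbb E(\xi-\theta+\mu)_+-\mathbb E(\xi-\theta-\mu)_+
=\int_{\theta-\mu}^{\theta+\mu}\Pr[\xi>t]\,dt. \tag{4}$$

This lies in $[0,2\beta\mu]$ whenever $\Pr[\xi>\theta-\mu]\le\beta$. For TriTR with Laplace noise, the condition holds for every entry with $\theta=\kappa$. Summing gives $\rho\le2\beta$.

For TriMTR we use the mean central limit theorem [7]. If the $\xi_k$ are independent and centered with total variance $\tau^2>0$, and $h$ is 1-Lipschitz, then

$$\Big|\mathbb Eh\Big(\sum_k\xi_k\Big)-\mathbb Eh\big(\mathcal N(0,\tau^2)\big)\Big|\le\tau^{-2}\sum_k\mathbb E|\xi_k|^3.$$

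Given $\pi$, the variable $\hat b_{iu}$ is a sum of $n-2$ independent terms. Each has variance at least $\sigma^4$ and third absolute central moment $O(1)$. Replacing $\hat b_{iu}$ by a Gaussian with the same mean $\mu$ and variance $\tau^2$ therefore changes its clipped mean by $O(1)$.

We have $\mu\le b_{iu}\le d_u$ and $\tau^2\le(n-2)\sigma^4+(d_i+d_u)\sigma^2$. Since $d_k\le\tilde d_k+\ell_k$ and each $\ell_k$ is a nonnegative integer,

$$\mu+z\tau\le\kappa_u+O(\ell_i+\ell_u).$$

Raising the threshold by $O(\ell_i+\ell_u)$ thus ensures the condition after (4), and changes the clipped mean by at most that amount. So the clipping bias of $\hat b_{iu}$ is at most $2\beta b_{iu}+O(1+\ell_i+\ell_u)$ in absolute value.

Summing over ordered adjacent pairs and averaging over $\pi$ gives $6f^\triangle\rho\le12\beta f^\triangle+O(m)$. By (3), $m/f^\triangle=O(1/(C_gd_{\rm avg}))$. ∎
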